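\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\e}{\epsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dt}{\frac{\mathrm d}{\mathrm dt}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Finite-time condensation at a moving consensus point\\ in superlinear consensus-based optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In superlinear consensus-based optimization (CBO), the attraction toward the consensus point grows like a power $\alpha$ of the particle density. Franceschi, Pareschi and Zanella obtained finite-time loss of regularity for the one-dimensional mean-field equation when $\alpha>2$ and the noise is weak, after identifying the consensus point with the global minimizer. We treat the nonlocal equation itself. For every $\alpha>1$, every noise strength and every large inverse temperature, the solution blows up in finite time, and its continuation forms a Dirac mass at the consensus point, close to the minimizer. For every $\alpha>0$ we prove convergence to the global minimizer, in a time which does not grow with the required accuracy. This second result extends to the marginal-based model in any dimension. When the consensus point is held fixed, singularities form for all $\alpha>0$ in all dimensions.
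\end{abstract}

\noindent\textbf{Keywords}: consensus-based optimization, superlinear drift, nonlocal Fokker--Planck equation, finite-time blow-up, condensation, global convergence

\tableofcontents

\section{Introduction}

Many derivative-free optimization methods are systems of interacting particles, and mean-field equations are one of the main tools for their analysis. Consensus-based optimization (CBO), introduced in \cite{PTTM} and given anisotropic noise in \cite{CJLZ}, was designed with this in mind. To locate the global minimizer $x_*$ of a non-convex cost $\F\colon\R^d\to\R$, the particles drift toward the weighted mean
\begin{equation}\label{eq:xg}
x_\gamma(t)=\frac{\int x\,e^{-\gamma\F(x)}f(x,t)\dd x}{\int e^{-\gamma\F(x)}f(x,t)\dd x}
\end{equation}
of their density $f$, under a noise which vanishes at that point. For the classical linear drift, convergence for large $\gamma$ was proved in \cite{CCTT,FKR}.

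Franceschi, Pareschi and Zanella \cite{FPZ} proposed to strengthen the drift where the density is high. In one dimension, with the usual CBO noise, their mean-field equation is
\begin{equation}\label{eq:main}
\partial_tf=\lambda\,\partial_x\bigl[(x-x_\gamma(t))f(1+\beta f^\alpha)\bigr]+\frac{\sigma^2}2\partial_{xx}\bigl[(x-x_\gamma(t))^2f\bigr].
\end{equation}
Their main analytical result is that $L^2$-regularity is lost in finite time if $\alpha>2$ and $\sigma^2\le2\lambda$. It is derived from the evolution of the second moment, after the terms containing $x_\gamma-x_*$ have been dropped on the basis of the Laplace principle. Convergence to the minimizer is listed there as an open problem.

The nonlinearity comes from the Kaniadakis--Quarati model for bosons \cite{KQ}, whose blow-up was shown by a virial argument in \cite{Tos}. For constant diffusion, continuation after blow-up and formation of a Dirac mass were established in \cite{CHR,Hopf}, and the equation without diffusion was treated in \cite{CDT}. A diffusion which degenerates at the condensation point occurs in the Kompaneets equation \cite{LLP,BILLP}. Consensus models with variable diffusion were studied in \cite{CDTZ,TZ} and recently in \cite{CZ}, where blow-up again requires $\alpha>2$; see also \cite{TH,TTZ}. In all these results the drift points to a fixed centre.

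Replacing $x_\gamma(t)$ by a nearby fixed point is not harmless in the study of singularities. For classical CBO, the motion of the consensus point smooths the solution \cite{Sun}. For \eqref{eq:main} with $\alpha\le1$, an arbitrarily slow prescribed motion of the centre allows smooth global solutions, whereas a fixed centre allows none (Remark~\ref{rem:wave}).

In this work we keep the coupling \eqref{eq:xg} and impose no relation between $\lambda$ and $\sigma$. We assume that $\F$ is smooth, with a unique nondegenerate minimizer, and that the initial density is bounded below near $x_*$. Our main result, Theorem~\ref{thm:main}, concerns every $\alpha>1$ and every large finite $\gamma$. The solution of \eqref{eq:main} blows up before a time independent of $\gamma$. Its continuation has a Dirac mass at $x_\gamma(t)$ for a set of times of positive measure, and the weight of this mass is close to one at late times. Theorem~\ref{thm:conv} answers the convergence question for every $\alpha>0$: on any given time interval and for large $\gamma$, the mass at distance more than $3\gamma^{-1/2}\log\gamma$ from $x_*$ is at most $C_0e^{-c_0t}$, with constants independent of $\gamma$ and $\F$. In the setting of \cite{FPZ}, where the consensus point is fixed, Theorem~\ref{thm:fixed} removes all restrictions on $\alpha$, $\sigma$ and $d$.

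The main difficulty is that no useful bound on the velocity of $x_\gamma$ is available. We use a weighted first moment about $x_\gamma$, from whose evolution this velocity can be eliminated exactly. The resulting identity is dissipative only near $x_\gamma$. We therefore apply it on a short time window, which starts when $|x_\gamma-x_*|$ is almost maximal, because at such a time the density must be concentrated.

Section~\ref{sec:model} treats the fixed consensus point, defines solutions and collects a priori estimates. Section~\ref{sec:1d} proves convergence and condensation in one dimension. Section~\ref{sec:marg} deals with the marginal-based model, and Section~\ref{sec:concl} lists what remains open. The construction of solutions is in the Appendix.

\section{The superlinear CBO model}\label{sec:model}

Throughout, $\alpha,\beta,\lambda,\sigma$ are positive. We normalize the mass to one, since a different mass only changes $\beta$. After a translation we also take $x_*=0$ and $\F(0)=0$.

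\subsection{Fixed consensus point}

With $x_\gamma\equiv0$, the $d$-dimensional model of \cite{FPZ} with anisotropic CBO noise is
\begin{equation}\label{eq:fixed}
\partial_tf=\lambda\nabla\cdot\bigl[xf(1+\beta f^\alpha)\bigr]+\frac{\sigma^2}2\sum_{j=1}^d\partial_{jj}(x_j^2f).
\end{equation}
We follow the virial method of \cite{Tos,TZ,FPZ}, but with a moment of order less than one, for which the noise has a favourable sign. Fix $0<p<\min(1,\alpha d)$ and put
\[
\varphi(x)=\sum_{j}|x_j|^p,\qquad c_p=\int_{\{\varphi<1\}}\varphi^{-1/\alpha}\dd x<\infty,\qquad S(t)=2\int\varphi f(t)\dd x .
\]

\begin{theorem}\label{thm:fixed}
Let $(f(t))_{0\le t\le T}$ be a narrowly continuous curve of probability densities with bounded first moment. Suppose that $|x|f^{1+\alpha}\in L^1_{\rm loc}(\R^d\times[0,T])$ and that \eqref{eq:fixed} holds in distributions. Then
\[
T\le\frac1{\alpha d\lambda}\log\Bigl(1+\frac{(2c_p)^\alpha}{\beta}S(0)^{\alpha d/p}\Bigr).
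\]
\end{theorem}

\begin{proof}
Let $\varphi_\nu=\sum_j(x_j^2+\nu)^{p/2}$. Let $\Psi$ be smooth, concave and nondecreasing, with $\Psi(u)=u$ for $u\le1$ and $\Psi$ constant for $u\ge2$. As the mass is constant, we may test \eqref{eq:fixed} with $R\Psi(\varphi_\nu/R)$. Let $R\to\infty$ and then $\nu\to0$. The drift term converges by monotone convergence, since $\Psi'(\varphi_\nu/R)\uparrow1$ and $x\cdot\nabla\varphi_\nu\uparrow p\varphi$. The integrand of the diffusion term is dominated by $C\varphi f$. Hence $S$ is absolutely continuous and
\[
\dot S=-p\Bigl(\lambda+\frac{\sigma^2}2(1-p)\Bigr)S-2p\lambda\beta\int\varphi f^{1+\alpha}.
\]
By the inequalities of Markov and H\"older,
\[
\frac12\le\int_{\{\varphi<S\}}f\le\Bigl(\int\varphi f^{1+\alpha}\Bigr)^{\frac1{1+\alpha}}\bigl(c_pS^{\frac dp-\frac1\alpha}\bigr)^{\frac\alpha{1+\alpha}} .
\]
Thus $Y=S^{\alpha d/p}$ satisfies $\dot Y\le-\alpha d\lambda\bigl(Y+\beta(2c_p)^{-\alpha}\bigr)$. The claim follows from $Y(T)>0$.
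\end{proof}

In particular the threshold $\alpha>2/d$, known for constant diffusion and discussed in \cite{FPZ} as a possible feature of the model, has no counterpart for \eqref{eq:fixed}.

\subsection{Bounded solutions and limit solutions}

Let now $d=1$. To continue solutions after blow-up we saturate the nonlinearity, as in \cite{Hopf}. For $1\le k\le\infty$ let
\[
B(u)=B_k(u)=\lambda u\bigl(1+\beta\min(|u|,k)^\alpha\bigr),
\]
and for a continuous path $m$ consider
\begin{equation}\label{eq:sat}
\partial_tf=\partial_x\bigl(zB_k(f)\bigr)+\frac{\sigma^2}2\partial_{xx}(z^2f),\qquad z=x-m(t),\qquad f(0)=f_0 .
\end{equation}
A \emph{bounded solution} on $[0,T]$ is a narrowly continuous curve of probability densities which solves \eqref{eq:sat} in distributions and satisfies $\sup_t(\|f(t)\|_\infty+\int x^2f(t))<\infty$. The \emph{coupled problem} is \eqref{eq:sat} with $m=x_\gamma$ given by \eqref{eq:xg}. For $k=\infty$ it is \eqref{eq:main}. A \emph{limit solution} of \eqref{eq:main} is a limit $(\mu_t)$ in $C([0,T];\mathcal P(\R))$ of bounded solutions $f_k$ of the coupled problem, along a sequence $k\to\infty$. Here $\mathcal P(\R)$ carries the narrow topology, and the consensus point of $\mu_t$ is again defined by \eqref{eq:xg}.

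By truncation and mollification, a bounded solution satisfies
\begin{equation}\label{eq:weak}
\dt\int\varphi f=-\int\varphi'zB(f)+\frac{\sigma^2}2\int\varphi''z^2f
\end{equation}
whenever $\varphi'$ is Lipschitz. Its distribution function $U(x,t)=\int_{-\infty}^xf(y,t)\dd y$ therefore solves
\begin{equation}\label{eq:cdf}
\partial_tU=zB(\partial_xU)+\frac{\sigma^2}2\partial_x(z^2\partial_xU).
\end{equation}
In place of H\"older's inequality we shall use the elementary bound
\begin{equation}\label{eq:h}
u\le h+\frac{B_k(u)}{\lambda\beta h^\alpha},\qquad u\ge0,\quad0<h\le k .
\end{equation}

The next lemma is proved in the Appendix. Part (ii) is a pointwise version of the lower bound on the mass near the minimizer in \cite{FKR}.

\begin{lemma}\label{lem:wp}
Let $k<\infty$, let $m\in C([0,T];[-1,1])$, and let $f_0$ be a bounded probability density with finite second moment. Then \eqref{eq:sat} has a unique bounded solution. The following hold, with $C,c>0$ independent of $k$ and $m$.
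\begin{enumerate}[(i)]
\item $\int x^2f(t)\le C$, and $\|f(t)\|_\infty\le y(t)$, where $\dot y=B_k(y)+\sigma^2y$ and $y(0)=\|f_0\|_\infty$.
\item If $f_0\ge c_1>0$ a.e.\ on $[-2r_0,2r_0]$, then $f(t)\ge c$ a.e.\ on $[-r_0,r_0]$ for all $t\le T$.
\item The solutions for two paths satisfy $\|U_1(t)-U_2(t)\|_2^2\le C_k\int_0^t|m_1-m_2|^2$.
\item Let $\Phi$ be a supersolution of \eqref{eq:cdf} on a bounded rectangle, with $\Phi_t,\Phi_x,\Phi_{xx}$ bounded. If $U\le\Phi$ on the parabolic boundary, then $U\le\Phi$ on the rectangle.
\end{enumerate}
\end{lemma}

Although the drift velocity is not bounded uniformly in $k$, mass cannot travel far in a short time.

\begin{lemma}\label{lem:speed}
For each integer $n\ge2$ there is $C_n$, depending only on $n,\alpha,\beta,\lambda,\sigma$, with the following property. If $r>0$, $|x_0|+r+\|m\|_\infty\le R$ and $s\le t$, then the solution in Lemma~\ref{lem:wp} satisfies
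\[
U(x_0-r,s)-\eta\le U(x_0,t)\le U(x_0+r,s)+\eta,\qquad
\eta=\Bigl[C_n\Bigl(\frac R{r^{1+\alpha}}+\frac{R^2}{r^2}\Bigr)(t-s)\Bigr]^n .
\]
\end{lemma}

\begin{proof}
Put $\Lambda=C_n(Rr^{-1-\alpha}+R^2r^{-2})$. We may assume $\Lambda(t-s)\le1$. For $(x,t')\in[-L,x_0+r]\times[s,t]$ let
\[
\Phi=U(x_0+r,s)+\sup_{[s,t]}U(-L,\cdot)+q^n,\qquad q=\frac{(x-x_0)_+^2}{r^2}+\Lambda(t'-s)\le2 .
\]
Then $U\le\Phi$ on the parabolic boundary. Moreover
\[
\Phi_{t'}=n\Lambda q^{n-1},\qquad0\le\Phi_x\le2nq^{n-1}/r,\qquad0\le\Phi_{xx}\le4n^2q^{n-1}/r^2 .
\]
The space derivatives vanish for $x<x_0$, and $|z|\le R$ for $x\ge x_0$. Since $r\le R$, the function $\Phi$ is a supersolution if $C_n$ is large. Apply Lemma~\ref{lem:wp}(iv) and let $L\to\infty$ to obtain the upper bound. The lower bound follows by reflection.
\end{proof}

\section{Finite-time condensation in one dimension}\label{sec:1d}

In this section we make the following assumptions.
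\begin{enumerate}[(H1)]
\item $\F\in C^3$ has the unique global minimizer $x_*=0$, and $\F''(0)>0$. The derivatives $\F'$ and $\F''$ grow at most polynomially, and $\F(x)\ge|x|^c$ for some $c>0$ and all large $|x|$.
\item $f_0$ is a bounded probability density with finite second moment, and it is bounded below by a positive constant near $x_*$.
\end{enumerate}
We fix a time horizon $T$ and write
\[
w=e^{-\gamma\F},\qquad\e=\gamma^{-1/2}\log\gamma,\qquad Z(t)=\int wf(t).
\]
The constants $C,c$ never depend on $\gamma$ or $k$, and $\gamma$ is taken large independently of $k$.

\subsection{Convergence to the global minimizer}

By (H1), $w\le e^{-c\log^2\gamma}e^{-\F}$ for $|x|\ge\e/2$. Consequently
\begin{equation}\label{eq:tail}
(1+|x|)^4\bigl(w+|w'|+|w''|\bigr)\le\gamma^{-4}\qquad\text{for }|x|\ge\e/2 .
\end{equation}
Also $w\ge c$ for $|x|\le\gamma^{-1/2}$. So Lemma~\ref{lem:wp}(ii) gives, for every path $m$ with values in $[-1,1]$,
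\begin{equation}\label{eq:lower}
Z\ge c\gamma^{-1/2},\qquad\int|z|wf\ge c\gamma^{-1}\qquad\text{on }[0,T].
\end{equation}

\begin{theorem}\label{thm:conv}
Let $\alpha>0$ and assume (H1)--(H2). There are $C_0>1$ and $c_0>0$, depending only on $\alpha,\beta,\lambda,\sigma$ and $\int|x-x_*|^2f_0$, such that the following hold for every $T>0$ and all sufficiently large $\gamma$.
\begin{enumerate}[(a)]
\item For each $k<\infty$ the coupled problem has a unique bounded solution $f_k$ on $[0,T]$. Every sequence $k\to\infty$ has a subsequence along which $f_k$ converges to a limit solution.
\item There is $T_\gamma\in(0,T]$ such that \eqref{eq:main} has a unique bounded solution $f$ on $[0,t]$ for each $t<T_\gamma$. It coincides there with every limit solution. If $T_\gamma<T$, then $\|f(t)\|_\infty\to\infty$ as $t\uparrow T_\gamma$.
\item Every limit solution, and every $\mu_t=f_k(t)\dd x$ with $k\ge1/\e$, satisfies
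\[
|x_\gamma(t)-x_*|\le\e,\qquad\mu_t\bigl(\{|x-x_*|>3\e\}\bigr)\le C_0e^{-c_0t},\qquad0\le t\le T .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $m\in C([0,T];[-1,1])$ let $\mathcal Tm$ be the consensus point of the solution of \eqref{eq:sat}. By \eqref{eq:tail} and \eqref{eq:lower},
\[
|\mathcal Tm|\le\e/2+\gamma^{-4}/Z\le\e .
\]
For $g=w$ and $g=xw$ we have $|\int g(f_1-f_2)|\le\|g'\|_2\|U_1-U_2\|_2$. Hence Lemma~\ref{lem:wp}(iii) gives $|\mathcal Tm_1-\mathcal Tm_2|^2(t)\le C_{k,\gamma}\int_0^t|m_1-m_2|^2$, and an iterate of $\mathcal T$ is a contraction. This yields $f_k$, with $|x_\gamma|\le\e$. The consensus point of any bounded solution is continuous, starts in $[-\e,\e]$, and stays there as long as it lies in $[-1,1]$. So it never leaves $[-\e,\e]$, which proves uniqueness, also on shorter time intervals.

By Lemmas~\ref{lem:wp}(i) and~\ref{lem:speed}, the curves $f_k$ are uniformly tight and equicontinuous in the L\'evy metric. The Arzel\`a--Ascoli theorem gives limit solutions. Since $w$ and $xw$ are bounded and continuous, the consensus points converge uniformly.

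(b) Let $T_\gamma$ be the supremum of the $t\le T$ such that \eqref{eq:main} has a bounded solution on $[0,t]$. Such a solution equals $f_k$ for all large $k$. Conversely, $f_k$ solves \eqref{eq:main} as long as $f_k\le k$. By Lemma~\ref{lem:wp}(i), if $\|f_k(s)\|_\infty\le K$, then $f_k\le2K$ for a further time which depends on $K$ but not on $k$. This gives both $T_\gamma>0$ and the blow-up alternative.

(c) It suffices to treat $f=f_k$ with $k\ge1/\e$. In this part, only the constants written $C_T$ depend on $T$. Let $p=\frac14\min(\alpha,1)$ and $\varphi(x)=\e^p\phi(x/\e)$. Here $\phi$ is smooth, even, nondecreasing on $[0,\infty)$, zero on $[-1,1]$, and equal to $|y|^p$ for $|y|\ge2$. Put
\[
\V=\int\varphi f,\qquad D=\int_{|x|\ge2\e}|x|^pB(f)\ \ge\ \lambda(\V-C\e^p).
\]
Since $|m|\le\e$, we have $\varphi'z\ge0$ everywhere. For $|x|\ge2\e$ we have $\varphi'z\ge\frac p2|x|^p$ and $\varphi''\le0$, while $z^2|\varphi''|\le C\e^p$ elsewhere. So \eqref{eq:weak} gives $\dot\V\le-\frac p2D+C\e^p$. If $\e^p\le e^{-\lambda pT/2}$, then $\V(t)\le Ce^{-\lambda pt/2}$, and therefore
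\begin{equation}\label{eq:D}
\int_{t-1}^tD\le Ce^{-\lambda pt/2}\quad(1\le t\le T),\qquad\int_0^TD\le C_T .
\end{equation}
Let $0<R\le1$. Using \eqref{eq:h} with $h=(R/|x|)^{p/\alpha}$ for $2\e\le|x|\le R$, and $B(f)\ge\lambda f$ for $|x|>R$, we find
\[
\int_{|x|\ge2\e}f\le CR+CR^{-p}D .
\]
Given $t\in[1,T]$, take $R=e^{-c_0t}$ with $c_0=\lambda p/(2+2p)$. By \eqref{eq:D} there is $s\in[t-1,t]$ with $\int_{|x|\ge2\e}f(s)\le Ce^{-c_0t}$.

To pass from $s$ to $t$, let $\zeta$ be nondecreasing in $|x|$, equal to $0$ for $|x|\le2\e$ and to $1$ for $|x|\ge3\e$, with $|\zeta''|\le C\e^{-2}$. By \eqref{eq:weak}, and by \eqref{eq:h} with $h=\e^{-(1+p)/(1+\alpha)}$,
\[
\dt\int\zeta f\le C\int_{2\e\le|x|\le3\e}f\le C\e^{\frac{\alpha-p}{1+\alpha}}(1+D).
\]
For large $\gamma$, the integral of the right-hand side over $[0,T]$ is at most $e^{-c_0T}$. This proves (c) for $t\ge1$. For $t\le1$ it is enough to take $C_0\ge e^{c_0}$.
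\end{proof}

\begin{remark}
Limit solutions solve the equation after blow-up in the following sense. By Lemma~\ref{lem:wp}(iv) and its reflected version, the distribution function $U_k$ of $f_k$ is a viscosity solution of \eqref{eq:cdf}. The upper and lower half-relaxed limits of $U_k$ are $\mu_t((-\infty,x])$ and $\mu_t((-\infty,x))$. By stability \cite[Section 6]{CIL}, they are respectively a viscosity subsolution and supersolution of \eqref{eq:cdf} on $\R\times(0,T)$, with $k=\infty$ and $m=x_\gamma$. We do not use this fact.
\end{remark}

\begin{remark}\label{rem:even}
If $m\equiv x_*$, the proof of (c) works for every small $\e$, and gives $\mu_t(\{x_*\})\ge1-C_0e^{-c_0t}$ for all $\alpha>0$. By uniqueness, this applies to the coupled problem when $\F$ and $f_0$ are even about $x_*$. On the other hand, Lemma~\ref{lem:wp}(ii) shows that under (H2) a Dirac mass never has weight one. The vanishing of the second moment in \cite{FPZ} should thus be read as a proof by contradiction.
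\end{remark}

\subsection{Formation of a Dirac mass}

Theorem~\ref{thm:conv} confines most of the mass to an interval of length $6\e$. For fixed $\gamma$ this is still compatible with a bounded density. Our main result shows that for $\alpha>1$ the concentration does not stop at that scale.

\begin{theorem}\label{thm:main}
Let $\alpha>1$ and $\beta,\lambda,\sigma>0$, and assume (H1)--(H2). Let $0\le T_1<T$ and $\theta>0$. For all sufficiently large $\gamma$, every limit solution of \eqref{eq:main} satisfies
\[
\mu_t\bigl(\{x_\gamma(t)\}\bigr)\ge1-C_0e^{-c_0T_1}-\theta
\]
for a set of times $t\in[T_1,T]$ of positive measure. In particular, if $T>c_0^{-1}\log C_0$ and $\gamma$ is large, then $T_\gamma<T$ and $\|f(t)\|_\infty\to\infty$ as $t\uparrow T_\gamma$.
\end{theorem}

\begin{proof}
Until the last step we work with $f=f_k$ for $k\ge1/\e$, and with its consensus point $m$. Constants may depend on $T_1$ and $T$. We write $X\lesssim Y$ for $X\le C(\log\gamma)^CY$, and $o(1)$ for quantities which tend to zero as $\gamma\to\infty$, uniformly in $k$. Put
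\[
M=1-C_0e^{-c_0T_1},\qquad\delta=\e/\log^3\gamma .
\]
On $[-5\e,5\e]$ we have $\gamma\F(x)=\frac\gamma2\F''(0)x^2+o(1)$ and $|\F'|\le C\e$. Since $\gamma\e\delta=1/\log\gamma$, on this interval
\begin{gather}
w(x)\le2w(y)\quad\text{whenever }|y|\le|x|+4\delta,\label{eq:w1}\\
\e|w'|+\e^2|w''|\lesssim w,\qquad8\delta|w'|\le w.\label{eq:w2}
\end{gather}
The definition of $m$ says that $\int zwf=0$. We may therefore set
\[
G=\int z_+wf=\int z_-wf,\qquad Z_\pm=\int_{\pm z>0}wf .
\]
By \eqref{eq:tail}, $G\le2\e Z_\pm+\gamma^{-4}$. Together with \eqref{eq:lower} this gives
\begin{equation}\label{eq:G}
c\gamma^{-1}\le G\le1,\qquad Z_\pm\ge\frac G{4\e}.
\end{equation}
Finally $p=1/4$ in \eqref{eq:D}, so that
\begin{equation}\label{eq:flux}
\int_0^T\!\!\int_{|x|\ge2\e}B(f)\le C\e^{-1/4}.
\end{equation}

\medskip\noindent\emph{Step 1: a time of strong concentration.}
We claim that at some time $t_1\in[T_1,(T_1+T)/2]$
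\begin{equation}\label{eq:t1}
G\le C\e^{17/16}w(m),\qquad\int_{|z|\le\delta}f\ge M-o(1).
\end{equation}
By \eqref{eq:flux} and the pigeonhole principle, there is a closed interval $I\subset[T_1,(T_1+T)/2]$ of length $\e^{1/2}$ with $\int_I\int_{|x|\ge2\e}B(f)\le C\e^{1/4}$. The function
\[
t\mapsto\max\{|m(s)|:s\in I,\ s\ge t\}
\]
is nonincreasing on $I$, with values in $[0,\e]$. Hence it drops by at most $2\e^{9/8}$ on some subinterval $[t_0,t_0+\e^{5/8}]$. Let $b$ be its value at $t_0$. Then there is $t_1\in I$ such that
\[
t_1\ge t_0+\e^{5/8},\qquad|m|\le b\ \text{ on }[t_0,t_1],\qquad|m(t_1)|\ge b-2\e^{9/8}.
\]

Let $\varphi=(|x|-b)_+^2\chi(x/\e)$, where $\chi$ is a smooth cutoff equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. Put $P=\int\varphi f\le C\e^2$. On $[t_0,t_1]$ we have $z\operatorname{sgn}x\ge|x|-b$, so \eqref{eq:weak} gives
\[
\dot P\le-2\int\varphi B(f)+C\e^2\Bigl(1+\int_{|x|\ge2\e}B(f)\Bigr).
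\]
The integral of the last term over $I$ is at most $C\e^{9/4}$. Hence $\int_{t_0}^{t_1}\!\int\varphi B(f)\le C\e^2$, and $\int\varphi B(f(s))\le C\e^{11/8}$ at some $s\in[t_0,t_1]$. Now use \eqref{eq:h} with $h=\e^{-7/8}$:
\[
P(t_1)\le P(s)+C\e^{9/4}\le C\e^3h+Ch^{-\alpha}\e^{11/8}+C\e^{9/4}\le C\e^{17/8}.
\]
By the Cauchy--Schwarz inequality, at time $t_1$
\begin{equation}\label{eq:outer}
\int_{|x|\le3\e}(|x|-|m|)_+f\le P^{1/2}+2\e^{9/8}\le C\e^{17/16}.
\end{equation}

Suppose that $m(t_1)\ge0$; in the other case use $z_-$ in place of $z_+$. By \eqref{eq:w1}, \eqref{eq:outer} and \eqref{eq:tail},
\[
G=\int z_+wf\le C\e^{17/16}w(m)+\gamma^{-4}.
\]
The last term is absorbed by \eqref{eq:G}, which proves the first part of \eqref{eq:t1}.

For the second part, the mass in $\{|x|\le3\e\}$ is at least $M$ by Theorem~\ref{thm:conv}(c). By \eqref{eq:outer}, the portion with $|x|\ge|m|+\delta$ has mass at most $C\e^{17/16}/\delta$. By \eqref{eq:w1}, the portion with $|x|<|m|+\delta$ and $|z|>\delta$ has mass at most $4G/(\delta w(m))$. Both bounds are $o(1)$, and \eqref{eq:t1} follows.

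\medskip\noindent\emph{Step 2: a window on which the mass hardly moves.}
Set
\[
\kappa=\frac{\alpha-1}{64(\alpha+2)},\qquad r=\e^{1+\kappa},\qquad\tau=\e^{\alpha+(\alpha+2)\kappa},\qquad J=[t_1,t_1+\tau]\subset[T_1,T].
\]
We apply Lemma~\ref{lem:speed} with $R=5\e$, $|x_0|\le3\e$ and $s\le t$ in $J$. For a large fixed $n$ we have $\eta\le(C\e^\kappa)^n\le\gamma^{-4}$. Thus
\[
|U(x_0,t)-U(x_0,s)|\le\int_{x_0-r}^{x_0+r}f(s)+\gamma^{-4}.
\]
By Fubini's theorem and \eqref{eq:w1}, for every closed set $\Omega\subset[-3\e,3\e]$,
\begin{equation}\label{eq:move}
\int_\Omega w\,|U(t)-U(s)|\le4r\int_{\Omega+[-r,r]}wf(s)+\gamma^{-4}.
\end{equation}
Now apply $\int g\,(f(t)-f(s))=-\int g'\,(U(t)-U(s))$ to $g=w$ and to $g=(x-m(s))w$. From \eqref{eq:move}, \eqref{eq:w2}, \eqref{eq:tail} and \eqref{eq:lower} we get
\[
|Z(t)-Z(s)|\lesssim\e^\kappa Z(s),\qquad Z(t)\,|m(t)-m(s)|\lesssim rZ(s).
\]
Hence $|m(t)-m(s)|\lesssim r$. Using also \eqref{eq:t1} and Lemma~\ref{lem:speed} at $x_0=m(t_1)\pm(\delta+r)$, we conclude that
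\begin{equation}\label{eq:window}
|m(t)-m(s)|\le\delta,\qquad\int_{|z|\le3\delta}f(t)\ge M-o(1),\qquad s,t\in J .
\end{equation}

\medskip\noindent\emph{Step 3: dissipation near the consensus point.}
Let $A(t)=\int_{|z|\le4\delta}|z|B(f)$. We claim that
\begin{equation}\label{eq:claim}
G\le C\e^{17/16}w(m)\ \text{ on }J,\qquad\int_JA\le C\e\log\gamma .
\end{equation}
For fixed $k$, the path $m$ is Lipschitz by \eqref{eq:weak}. We can therefore use the time-dependent test functions $z_\pm w$. To justify this, write $z_\pm=(|z|\pm z)/2$ and replace $|z|$ by $(z^2+\nu)^{1/2}$. The kink contributes nothing as $\nu\to0$, because $0\le z^2\partial_{xx}(z^2+\nu)^{1/2}\le\sqrt\nu$. With $\psi=zw$ we obtain two expressions for $\dot G$:
\[
\dot G=-\dot mZ_+-Q_+=\dot mZ_--Q_-,\qquad Q_\pm=\int_{\pm z>0}\Bigl(\psi'|z|B(f)\mp\frac{\sigma^2}2\psi''z^2f\Bigr).
\]
Eliminating $\dot m$ gives the key identity
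\begin{equation}\label{eq:key}
\dot G=-\frac{Z_-Q_++Z_+Q_-}{Z}.
\end{equation}
For $|z|\le4\delta$ we have $\psi'\ge w/2\ge w(m)/4$, by \eqref{eq:w2} and \eqref{eq:w1}. So \eqref{eq:key} and \eqref{eq:G} yield
\begin{equation}\label{eq:Gdot}
\dot G\le-\frac{w(m)}{16\e Z}\,GA+E,\qquad E=\int_{|z|>4\delta}|\psi'||z|B(f)+\frac{\sigma^2}2\int|\psi''|z^2f .
\end{equation}

We estimate $\int_s^tE$ for $s\le t$ in $J$. The second term of $E$ is $\lesssim G$, by \eqref{eq:w2}, \eqref{eq:tail} and \eqref{eq:G}. In the first term, the region $|x|\ge2\e$ contributes at most $\gamma^{-3}$ to the time integral, by \eqref{eq:tail} and \eqref{eq:flux}. On the rest, $|\psi'|\lesssim w$. Choose a smooth function $0\le\omega\le1$ with $|\omega'|\le C/\delta$ which equals $1$ on $\{|x|\le2\e,\ |x-m(s)|\ge3\delta\}$ and is supported in
\[
\Omega=\{|x|\le3\e,\ |x-m(s)|\ge2\delta\}.
\]
Put $g=\operatorname{sgn}(x-m(s))\,\omega w$. By \eqref{eq:window}, at all times in $J$ we have $gz=\omega w|z|$, and $\omega=1$ on $\{|x|\le2\e,\ |z|>4\delta\}$. Moreover $|g'|z^2\lesssim w|z|$. Testing \eqref{eq:cdf} with $g$ gives
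\[
\int_s^t\!\!\int\omega w|z|B(f)=\int g\,(U(t)-U(s))+\frac{\sigma^2}2\int_s^t\!\!\int g'z^2f\lesssim\frac r\delta G(s)+\gamma^{-4}+\int_s^tG .
\]
Here we used \eqref{eq:move} and the fact that $|x-m(s)|\ge\delta$ on $\Omega+[-r,r]$. Altogether,
\[
\int_s^tE\lesssim\e^\kappa G(s)+\gamma^{-3}+\tau\max_{[s,t]}G .
\]
In view of \eqref{eq:G}, this implies $\int_s^tE\le\frac12\max_{[s,t]}G$ for large $\gamma$. Integrating \eqref{eq:Gdot}, we conclude that
\[
\max_{[s,t]}G\le2G(s),\qquad\int_s^t\frac{w(m)}{16\e Z}\,GA\le2G(s).
\]

The first of these bounds with $s=t_1$, together with \eqref{eq:t1}, \eqref{eq:window} and \eqref{eq:w1}, gives the first part of \eqref{eq:claim}. Splitting $Z$ at $|z|=\delta$, we then have $Z\le2w(m)+2G/\delta\le3w(m)$ on $J$. Thus
\[
\int_s^tGA\le96\,\e\,G(s)\qquad\text{for }s\le t\text{ in }J .
\]
Starting from $t_1$, cut $J$ each time $G$ first reaches half of its value at the previous cut. The integral of $A$ over each piece is at most $192\e$. By \eqref{eq:G} there are at most $C\log\gamma$ pieces. This proves \eqref{eq:claim}.

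\medskip\noindent\emph{Step 4: the Dirac mass.}
Let $\rho=\e^{33/32}$. By \eqref{eq:w1} and \eqref{eq:claim}, on $J$
\[
\int_{\rho\le|z|\le3\delta}f\le\frac{4G}{\rho\,w(m)}\le C\e^{1/32}.
\]
Fix $0<\rho_0<\rho$ and let $\vartheta=1/\log\gamma$. On $\rho_0<|z|<\rho$ we use \eqref{eq:h} with
\[
h=\vartheta\rho^{-1}(\rho/|z|)^{1/\alpha},
\]
which is allowed once $k$ is large in terms of $\rho_0$ and $\gamma$. Because $\alpha>1$, this function is integrable at $z=0$, and
\[
\int_{\rho_0<|z|<\rho}f\le\frac{2\alpha}{\alpha-1}\,\vartheta+\frac{\rho^{\alpha-1}}{\lambda\beta\vartheta^\alpha}\,A .
\]
Our choice of exponents gives $\rho^{\alpha-1}\e/\tau=\e^{(\alpha-1)/64}$. So by \eqref{eq:claim} the average of the right-hand side over $J$ is $o(1)$. With \eqref{eq:window} we obtain
\begin{equation}\label{eq:avg}
\frac1\tau\int_J\int_{|z|\le\rho_0}f_k\dd x\dd t\ge M-\frac\theta2
\end{equation}
for all $\gamma$ above a threshold which is independent of $k$ and $\rho_0$, and for all $k\ge k(\rho_0,\gamma)$.

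Fix such a $\gamma$, and let $k\to\infty$ along a sequence defining $\mu$. The time $t_1$ depends on $k$ but not on $\rho_0$, and $\tau$ depends on neither. Along a subsequence, the windows converge to an interval $J_\infty\subset[T_1,T]$ of length $\tau$. The consensus points converge uniformly, so the portmanteau theorem and Fatou's lemma turn \eqref{eq:avg} into
\[
\frac1\tau\int_{J_\infty}\mu_t\bigl([x_\gamma(t)-2\rho_0,\,x_\gamma(t)+2\rho_0]\bigr)\dd t\ge M-\frac\theta2 .
\]
Letting $\rho_0\to0$ proves the first assertion.

If $T>c_0^{-1}\log C_0$, choose $T_1<T$ and $\theta>0$ with $M>\theta$. Then $\mu_t$ has an atom at some time $t<T$. Theorem~\ref{thm:conv}(b) gives $T_\gamma<T$ and the blow-up of $\|f(t)\|_\infty$.
\end{proof}

\begin{remark}\label{rem:wave}
The exponent $\alpha=1$ is critical for a moving centre. Take $k=\infty$ and the prescribed path $m(t)=vt$ with $v>0$. A function $f=g(vt-x)$, with $g(y)=0$ for $y\le0$, solves \eqref{eq:sat} if $g$ is smooth and
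\[
\tfrac{\sigma^2}2(y^2g)'=vg-\lambda yg(1+\beta g^\alpha).
\]
With $a=2\alpha/\sigma^2$ and $\Gamma(y)=y^{a(\lambda+\sigma^2)}e^{av/y}$, the positive solutions of this Bernoulli equation on $(0,\infty)$ are
\[
g(y)^{-\alpha}=\Gamma(y)\Bigl(K+a\lambda\beta\int_0^y\frac{\dd\xi}{\xi\,\Gamma(\xi)}\Bigr),\qquad K\ge0 .
\]
For $K>0$ the profile is smooth and bounded, with finite first moment, and its mass decreases continuously to $0$ as $K\to\infty$. For $K=0$ we have $g\sim(v/(\lambda\beta y))^{1/\alpha}$ as $y\downarrow0$. Hence the masses are unbounded as $K\downarrow0$ exactly when $\alpha\le1$. In that range there is a smooth global solution of unit mass for every speed $v>0$, in contrast with Theorem~\ref{thm:fixed}. This does not decide the coupled problem for $\alpha\le1$.
\end{remark}

\section{The marginal-based model}\label{sec:marg}

In the multidimensional method of \cite{FPZ}, each coordinate feels only its own marginal density. Its mean-field description is the system
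\begin{equation}\label{eq:marg}
\partial_tf^j=\lambda\,\partial_x\bigl[(x-x_\gamma^j)f^j(1+\beta(f^j)^\alpha)\bigr]+\frac{\sigma^2}2\partial_{xx}\bigl[(x-x^j_\gamma)^2f^j\bigr],\qquad j=1,\dots,d,
\end{equation}
where $x_\gamma\in\R^d$ is given by \eqref{eq:xg} with $f=f^1\otimes\dots\otimes f^d$. Bounded solutions and limit solutions are defined componentwise.

\begin{theorem}
Let $\F$ satisfy (H1) on $\R^d$, with positive definite Hessian at $x_*$, and let each $f_0^j$ satisfy (H2) at $x_*^j$. For every $\alpha>0$, Theorem~\ref{thm:conv} holds for \eqref{eq:marg}, with $\max_j\|f^j\|_\infty$ in the blow-up alternative. In particular, for every $T$ and all large $\gamma$,
\[
|x^j_\gamma(t)-x^j_*|\le\e,\qquad\mu^j_t\bigl(\{|x-x_*^j|>3\e\}\bigr)\le C_0e^{-c_0t},\qquad0\le t\le T,
\]
where $C_0,c_0$ are the one-dimensional constants for $f^j_0$. If in addition $\alpha>1$ and $\F(x)=\sum_j\F_j(x_j)$, then each marginal satisfies the conclusions of Theorem~\ref{thm:main}.
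\end{theorem}

\begin{proof}
For a prescribed $m\in C([0,T];[-1,1]^d)$ the equations decouple, and Lemmas~\ref{lem:wp} and~\ref{lem:speed} apply to each of them. Lemma~\ref{lem:wp}(ii) gives $Z\ge c\gamma^{-d/2}$. As in \eqref{eq:tail}, $|x|w\le\gamma^{-d-1}$ for $|x|\ge\e/2$. Hence $|\mathcal Tm|\le\e$.

Let $g=w$ or $g=x_iw$. Changing one factor of the product at a time, we get
\[
\Bigl|\int g\,\Bigl(\bigotimes_jf_1^j-\bigotimes_jf_2^j\Bigr)\Bigr|\le\sum_j\Bigl\|\sup_{(x_l)_{l\ne j}}|\partial_jg|\Bigr\|_{L^2(\mathrm dx_j)}\|U_1^j-U_2^j\|_2 ,
\]
and the norms involving $g$ are finite by (H1). So the proofs of parts (a) and (b) of Theorem~\ref{thm:conv} carry over. The proof of (c) uses only the bound $|m^j|\le\e$, and applies to each component.

If $\F$ is separable, then $w$ factorizes, and $x_\gamma^j$ is the one-dimensional consensus point of $f^j$ for the cost $\F_j$. The system then consists of $d$ independent copies of \eqref{eq:main}.
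\end{proof}

\section{Conclusions and perspectives}\label{sec:concl}

The condensation predicted in \cite{FPZ} takes place in the nonlocal model at finite $\gamma$. It needs only $\alpha>1$ and no bound on the noise, and the condensate lies within $\gamma^{-1/2}\log\gamma$ of the global minimizer. Concentration near the minimizer holds for all $\alpha>0$, and in all dimensions for the marginal-based model.

Several questions remain open. We obtain the Dirac mass on a set of times of positive measure in any prescribed late interval. Apart from the symmetric case of Remark~\ref{rem:even}, we do not show that it is present at all late times. Nor do we prove that limit solutions are unique after blow-up. For $\alpha\le1$, Remarks~\ref{rem:even} and~\ref{rem:wave} suggest that condensation at finite $\gamma$ depends on whether the consensus point comes to rest. For non-separable costs in $d\ge2$, the identity \eqref{eq:key} acquires cross terms between the marginals which our argument does not control. Finally, all our results concern the mean-field equations, whose derivation from the particle system is still formal.

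\appendix
\section{Proof of Lemma~\ref{lem:wp}}

\emph{Viscous approximation.}
Let $0<\nu\le1$, $a=\frac{\sigma^2}2z^2+\nu$ and $\tilde B(u)=B_k(u)+\sigma^2u$. Adding $\nu\partial_{xx}f$ to \eqref{eq:sat} gives
\begin{equation}\label{eq:visc}
\partial_tf=\partial_x\bigl(z\tilde B(f)+a\,\partial_xf\bigr).
\end{equation}
Let $V=\{v\in L^2:(1+|x|)v'\in L^2\}$, in which $C_c^\infty$ is dense. Since $\tilde B$ is Lipschitz, the operator $\langle\mathcal A(t)u,v\rangle=\int(z\tilde B(u)+au')v'$ is Lipschitz from $V$ to $V'$, and
\[
\langle\mathcal Au-\mathcal Av,u-v\rangle\ge c_\nu\|u-v\|_V^2-C_k\|u-v\|_2^2 .
\]
By the theory of monotone parabolic equations \cite[Chapter 2]{Lions}, these properties give a unique solution $f\in L^2(0,T;V)\cap H^1(0,T;V')$ with $f(0)=f_0$.

If $g$ is a subsolution in this class, testing with $v=(g-f)_+$ gives
\begin{equation}\label{eq:comp}
\frac12\dt\|v\|_2^2\le-\frac{\sigma^2}2\|z\,\partial_xv\|_2^2+C_k\|v\|_2\|z\,\partial_xv\|_2\le C_k\|v\|_2^2 .
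\end{equation}
So the comparison principle holds, and in particular $f\ge0$. The function $v=(f-y(t))_+$ vanishes outside a set of finite measure, so $-\int z\tilde B(y)\partial_xv=\tilde B(y)\int v=\dot y\int v$. Hence \eqref{eq:comp} also holds for this $v$, and $f\le y(t)$.

For $R\ge1$ the function $\varphi_R=(1+x^2)(1+x^2/R^2)^{-2}$ belongs to $V$ and satisfies $(1+|x|)|\varphi_R'|+(1+x^2)|\varphi_R''|\le C\varphi_R$. Testing with it and letting $R\to\infty$ gives $\int(1+x^2)f\le C_k$, uniformly in $\nu$. Conservation of mass follows by a cutoff argument.

\emph{Lower bound.}
We may assume $c_1\le1$. Let $q=1-x^2/(4r_0^2)$ and $g=c_1e^{-\Lambda t}q_+^2$. Since $0\le g\le1\le k$, the derivative $\tilde B'(g)$ is bounded independently of $k$. Where $q>0$, Young's inequality gives
\begin{align*}
\partial_x\bigl(z\tilde B(g)+a\,\partial_xg\bigr)&\ge c_1e^{-\Lambda t}\bigl(-C|z||q'|q+2aq'^2+2aqq''\bigr)\\
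&\ge c_1e^{-\Lambda t}\bigl(-Cq^2+a(q'^2+2qq'')\bigr).
\end{align*}
The quantity $q'^2+2qq''$ is positive near $|x|=2r_0$. Away from these points $q$ is bounded below. So the right-hand side is at least $-\Lambda g$, for some $\Lambda$ independent of $k$, $m$ and $\nu$. Thus $g$ is a subsolution, and $f\ge g$.

\emph{Stability and existence.}
Let $f_1,f_2$ be bounded solutions with datum $f_0$, paths $m_1,m_2$ and viscosities $\nu_1,\nu_2\in[0,1]$. Boundedness and the second moment bound give $(1+|x|)f_i\in L^\infty(0,T;L^2)$. By \eqref{eq:cdf} and its viscous analogue, $W=U_1-U_2$ belongs to $L^2(0,T;V)\cap H^1(0,T;V')$, and
\[
\frac12\dt\|W\|_2^2=\int W\bigl(z_1B(f_1)-z_2B(f_2)\bigr)-\int(f_1-f_2)(a_1f_1-a_2f_2).
\]
We have $|z_1^2-z_2^2|\le2|z_1||m_1-m_2|+|m_1-m_2|^2$. Young's inequality then yields
\[
\frac12\dt\|W\|_2^2+\frac{\sigma^2}4\|z_1(f_1-f_2)\|_2^2\le C_k\bigl(\|W\|_2^2+|m_1-m_2|^2+\nu_1+\nu_2\bigr),
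\]
where $C_k$ depends on the solutions only through their $L^\infty$ bounds.

Take $m_1=m_2$ and let the viscosities tend to zero. Then $U^\nu-U(\cdot,0)$ is Cauchy in $C([0,T];L^2)$, and $zf^\nu$ is Cauchy in $L^2(\R\times(0,T))$. The limit is a bounded solution of \eqref{eq:sat}, and it inherits the bounds $g\le f\le y$. This proves existence, (ii), and the $L^\infty$ bound in (i). Taking $\nu_1=\nu_2=0$ gives uniqueness and (iii).

\emph{Moments and comparison.}
For $\varphi=(|x|-1)_+^2$ we have $\varphi'z\ge0$. So \eqref{eq:weak} gives $\dt\int\varphi f\le C(1+\int\varphi f)$ with $C$ independent of $k$, which completes (i). For (iv), subtract the inequality for $\Phi$ from \eqref{eq:cdf} and test with $v=(U-\Phi)_+$, which vanishes on the parabolic boundary. This gives \eqref{eq:comp} again, and hence $v=0$. \qed

\end{document}
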